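# Information based complexity for high dimensional sparse functions: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Yuan showed that a smooth function of a few unknown variables can be minimized, or approximated to high precision, from a number of randomized point queries that does not depend on the ambient dimension. We give a short, self-contained proof of their theorem. For approximation, one uniform sample and a bisection replace their construction based on a family of hashing functions. The bound for optimization follows as a corollary.

*Keywords:* Forward selection; Information based complexity; Randomized algorithms; Sparsity

## 1. Introduction

The cost of recovering a smooth function from its values grows exponentially with the number of variables. If only a few of the variables matter, one hopes to pay for those alone, even without knowing which they are. Deterministic algorithms come within a logarithmic factor of this goal. See [9,12] for approximation and [7] for optimization. Han and Yuan [10] proved that randomization removes this factor, and our purpose is to give a simpler proof of their result.

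Let $\alpha=\alpha_0+\alpha_1$, where $\alpha_0\ge 0$ is an integer and $0<\alpha_1\le 1$. The Hölder class $\mathcal H^\alpha([0,1]^d)$ consists of the $\alpha_0$ times continuously differentiable functions such that
$$
|D^{(l)}f(x)-D^{(l)}f(y)|\le \|x-y\|_\infty^{\alpha_1} \tag{1}
$$
for all $x,y\in[0,1]^d$ and all partial derivatives $D^{(l)}$ of order $\alpha_0$. Put $[d]=\{1,\dots,d\}$, $[0]=\emptyset$ and $x_S=(x_j)_{j\in S}$. Let $\operatorname{supp}(f)$ be the smallest $S\subseteq[d]$ such that $x_S$ determines $f(x)$. Its elements are called the relevant variables. The class of interest is
$$
\mathcal F_{\alpha,d,s}=\{f\in\mathcal H^\alpha([0,1]^d):|\operatorname{supp}(f)|\le s\}.
$$

### 1.1. Information based complexity

A randomized algorithm of cost $n$ evaluates $f$ at no more than $n$ points, each chosen according to a random seed and the earlier answers. For optimization (OPT) it returns a number, and its error is the distance from that number to $\min f$. For approximation (APP) it returns a continuous function $\tilde f$, and its error is $\|\tilde f-f\|_\infty$.

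For either problem P, let $n^{\rm ran}_\varepsilon(\mathcal F_{\alpha,d,s},\mathrm P;\delta)$ be the least $n\ge1$ for which some algorithm of cost $n$ has, for each $f\in\mathcal F_{\alpha,d,s}$, error at most $\varepsilon$ with probability at least $1-\delta$. Throughout, $d\ge s$ and $0<\varepsilon\le1$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ may depend on $\alpha$, $s$ and $\delta$, but not on $d$ or $\varepsilon$.

### 1.2. Summary of results

We prove the main theorem of Han and Yuan in full.

**Theorem 1** ([10, Theorem 3]). *Fix $\alpha>0$, $s\in\mathbb N$ and $\delta\in(0,1)$. Then*
$$
n^{\rm ran}_\varepsilon(\mathcal F_{\alpha,d,s},\mathrm{OPT};\delta)\asymp\varepsilon^{-s/\alpha}, \tag{2}
$$
$$
n^{\rm ran}_\varepsilon(\mathcal F_{\alpha,d,s},\mathrm{APP};\delta)=O(\varepsilon^{-s/\alpha}+\log d). \tag{3}
$$
*In the range $\varepsilon=O((\log d)^{-\alpha/s})$,*
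$$
n^{\rm ran}_\varepsilon(\mathcal F_{\alpha,d,s},\mathrm{APP};\delta)\asymp\varepsilon^{-s/\alpha}. \tag{4}
$$

The main work lies in (3). The proof in [10] draws a family of hashing functions from $[d]$ to $[s]$ and tabulates $f$ along each of them. It then recognizes a collision-free member by comparing supports, extracts an extremal pair of points for each bucket, and runs a group test inside each bucket. This construction isolates the relevant variables from one another before searching for them.

Our proof does not isolate them. Any two points with different function values yield a relevant variable by bisection, however many relevant coordinates they differ in. We therefore select variables one at a time until they explain the values of $f$ on a single random sample, and one union bound shows that this suffices. Optimization then needs no algorithm of its own, since its upper bound is (3) in a fixed dimension.

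The devices we use come from the learning and testing of Boolean functions of few variables, and we claim no novelty for them. Finding relevant variables by bisection appears in [2,8], and it is combined with random test points in [1,6]. Closest to our algorithm are [3, Section 3] and the procedure Find-Close of [5]. They use the same selection rule to obtain a function that agrees with $f$ at most points. Randomly partitioning the variables into polynomially many (in $s$) blocks is also standard. See [3, Lemma 6], and [4], where it leads to a Boolean analogue of (3). Our contribution is the resulting proof of Theorem 1. It rests on the remark that, on a lattice, the set where the selected variables fail to explain $f$ is either empty or has density bounded below independently of $d$.

Section 2 reduces Theorem 1 to (3), and Section 3 proves (3). Proposition 1 and Lemma 1 are classical facts of the kind that [10] quotes from the literature. We prove them as well, so that no step depends on a citation. Section 4 compares the query counts of the two proofs.

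## 2. Optimal algorithms for optimization

### 2.1. Lower bound

We use Bakhvalov's method of averaging over bump functions (see, e.g., [11]). Allowing bumps of several heights covers every $\delta<1$.

**Proposition 1.** *We have*
$$
n^{\rm ran}_\varepsilon(\mathcal F_{\alpha,d,s},\mathrm{APP};\delta)\ge n^{\rm ran}_\varepsilon(\mathcal F_{\alpha,d,s},\mathrm{OPT};\delta)=\Omega(\varepsilon^{-s/\alpha}).
$$

**Proof.** The first inequality holds because $|\min\tilde f-\min f|\le\|\tilde f-f\|_\infty$.

Fix a smooth $\Phi\ge0$ with compact support in $(0,1)^s$ and maximum $a>0$, scaled so that (1) holds on all of $\mathbb R^s$. Put
$$
R=\lceil 2/(1-\delta)\rceil,\qquad K=\lfloor (a/(3R\varepsilon))^{1/\alpha}\rfloor .
$$
If $K=0$, then $\varepsilon^{-s/\alpha}=O(1)$ and there is nothing to prove. Otherwise $K\asymp\varepsilon^{-1/\alpha}$. Consider the $RK^s$ functions
$$
f_{\omega,k}(x)=-\frac{3k\varepsilon}{a}\,\Phi(Kx_{[s]}-\omega),\qquad \omega\in\{0,\dots,K-1\}^s,\quad k\in[R].
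$$
They lie in $\mathcal F_{\alpha,d,s}$ because $3R\varepsilon K^\alpha/a\le1$. The function $f_{\omega,k}$ has minimum $-3k\varepsilon$ and vanishes outside the cell $\{x:Kx_{[s]}-\omega\in(0,1)^s\}$. These $K^s$ cells are disjoint.

Take an algorithm of cost $n$ with the required guarantee, fix its seed, and run it on the zero function. It visits at most $n$ cells. If the cell of $\omega$ is not visited, the run on each $f_{\omega,k}$ is identical to this one, so its output is accurate for at most one $k$. Thus each seed succeeds on at most $nR+K^s$ of our functions. Averaging over the seed gives
$$
(1-\delta)RK^s\le nR+K^s,
$$
and hence $n\ge(1-\delta)K^s/2$. □

### 2.2. Reduction to a fixed dimension

Renaming the relevant variables does not change the minimum of a function. A random renaming therefore removes $d$ from the problem.

**Proposition 2.** *With $m=\lceil s^2/\delta\rceil$,*
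$$
n^{\rm ran}_\varepsilon(\mathcal F_{\alpha,d,s},\mathrm{OPT};\delta)\le n^{\rm ran}_\varepsilon(\mathcal F_{\alpha,m,s},\mathrm{APP};\delta/2).
$$

**Proof.** Choose $h:[d]\to[m]$ uniformly at random and put
$$
g(y)=f(y_{h(1)},\dots,y_{h(d)}),\qquad y\in[0,1]^m .
$$
Each value of $g$ costs one query to $f$. Except with probability at most $\binom s2/m\le\delta/2$, the map $h$ is injective on $\operatorname{supp}(f)$. In that case $g$ is $f$ with its relevant variables renamed, so $g\in\mathcal F_{\alpha,m,s}$ and $\min g=\min f$. Run an optimal approximation algorithm on $g$ with an independent seed, never exceeding its query budget, and return the minimum of its output. The total probability of failure is at most $\delta/2+\delta/2$. □

It now suffices to prove (3). Indeed, $m$ depends only on $s$ and $\delta$, so (3) bounds the right hand side of Proposition 2 by $O(\varepsilon^{-s/\alpha})$. Together with Proposition 1, this gives (2). If $\varepsilon=O((\log d)^{-\alpha/s})$, then $\log d=O(\varepsilon^{-s/\alpha})$, so (3) and Proposition 1 give (4).

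## 3. Optimal algorithms for approximation

### 3.1. Reduction to a lattice

Write $\mathscr L=\{0,1/L,\dots,1\}$. As in [9,10], we first pass to the lattice $\mathscr L^d$ by interpolation.

**Lemma 1.** *There is an integer $L=O(\varepsilon^{-1/\alpha})$ such that, for every $f\in\mathcal F_{\alpha,d,s}$, a continuous $\tilde f$ with $\|\tilde f-f\|_\infty\le\varepsilon$ can be computed from $f|_{\mathscr L^d}$ alone.*

**Proof.** Let $r=\alpha_0+1$ and $L=rM$, with $M$ chosen below. Split $[0,1]$ into $M$ equal intervals. Each contains $r+1$ points of $\mathscr L$, including its endpoints. For $u\in C([0,1])$, let $Uu$ be the continuous function that, on each interval, is the polynomial of degree at most $r$ interpolating $u$ at these points.

On each interval, interpolation has norm $\Lambda\ge1$ in the uniform norm, where $\Lambda$ depends only on $r$. If $u\in\mathcal H^\alpha([0,1])$, then on each interval $u$ is within $M^{-\alpha}$ of a Taylor polynomial of degree $\alpha_0$, which interpolation reproduces. Hence $\|u-Uu\|_\infty\le2\Lambda M^{-\alpha}$.

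Let $U_j$ denote $U$ acting on the $j$th variable. The function $\tilde f=U_1\cdots U_df$ is continuous and is determined by $f|_{\mathscr L^d}$. The $U_j$ commute, and $U_jf=f$ for $j\notin\operatorname{supp}(f)$. So if $\operatorname{supp}(f)=\{j_1,\dots,j_t\}$, then
$$
\|f-\tilde f\|_\infty=\Big\|\sum_{i=1}^tU_{j_1}\cdots U_{j_{i-1}}(f-U_{j_i}f)\Big\|_\infty\le2s\Lambda^sM^{-\alpha},
$$
because $f$ lies in $\mathcal H^\alpha([0,1])$ as a function of each single variable. Take $M=\lceil(2s\Lambda^s/\varepsilon)^{1/\alpha}\rceil$. □

### 3.2. Randomized algorithm

It remains to recover $f|_{\mathscr L^d}$, and smoothness plays no further part. For $T\subseteq[d]$, let $P_Tx$ be the point obtained from $x$ by setting all coordinates outside $T$ to zero. We look for a small $T$ such that $f=f\circ P_T$ on the lattice.

Suppose that a point $x$ refutes the current $T$, that is, $f(x)\ne f(P_Tx)$. Restore the coordinates of $x$ one at a time, and consider the values
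$$
v_j=f(P_{T\cup[j]}\,x),\qquad j=0,1,\dots,d. \tag{5}
$$
The end values $v_0=f(P_Tx)$ and $v_d=f(x)$ differ. After querying a middle term, we can keep a half of the sequence whose end values still differ. Thus at most $\lceil\log_2d\rceil$ queries locate an index $j$ with $v_{j-1}\ne v_j$. The algorithm repeats this step until no point of a random sample refutes $T$.

---

**Algorithm 1** Forward Selection on a Random Sample

**Input:** $d,s,L\in\mathbb N$ and $\delta\in(0,1)$.
**Output:** A function on $\mathscr L^d$.

1. Put $N=(L+1)^s$, $n_0=\lceil N\ln(2^s/\delta)\rceil$ and $T=\emptyset$. Draw a sample $X$ of $n_0$ independent uniform points of $\mathscr L^d$.
2. **While** some $x\in X$ has $f(x)\ne f(P_Tx)$: take the first such $x$, bisect (5) to find $j$ with $v_{j-1}\neq v_j$, and add $j$ to $T$.
3. Query $f$ on $P_T(\mathscr L^d)$ and **return** $f\circ P_T$ on $\mathscr L^d$.

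---

**Theorem 2.** *If $|\operatorname{supp}(f)|\le s$, then Algorithm 1 evaluates $f$ at no more than $n_0+N+s\lceil\log_2d\rceil$ points, and it returns $f|_{\mathscr L^d}$ with probability at least $1-\delta$.*

**Proof.** Let $S=\operatorname{supp}(f)$. The points that define $v_{j-1}$ and $v_j$ differ at most in coordinate $j$, and they coincide if $j\in T$. So $v_{j-1}\ne v_j$ forces $j\in S\setminus T$. Hence $T\subseteq S$ throughout, and there are at most $s$ bisections. Apart from the sample and the bisection queries, every query lies in $P_S(\mathscr L^d)$, which has at most $N$ points. This proves the bound on the cost.

For each $A\subseteq S$, let
$$
W_A=\{x\in\mathscr L^d: f(x)\ne f(P_Ax)\}.
$$
Whether $x\in W_A$ depends only on $x_S$, which for a uniform $x$ takes at most $N$ equally likely values. A nonempty $W_A$ is therefore missed by $X$ with probability at most $(1-1/N)^{n_0}\le2^{-s}\delta$. By the union bound, with probability at least $1-\delta$ the sample meets every nonempty $W_A$. When the loop stops, the sample does not meet $W_T$. On this event $W_T$ is thus empty, that is, $f=f\circ P_T$ on $\mathscr L^d$. □

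With $L$ as in Lemma 1, both $N$ and $n_0$ are $O(\varepsilon^{-s/\alpha})$. Interpolating the output of Algorithm 1 gives (3), and the proof of Theorem 1 is complete.

## 4. Concluding remarks

The simpler algorithm also uses the lattice more economically. The algorithms of [10] tabulate a lattice of $N$ points $\lceil\log\delta/\log(1-s!/s^s)\rceil$ times, a factor that grows exponentially in $s$. In Theorem 2 the corresponding factor is $1+s\ln2+\ln(1/\delta)$, up to rounding. The term $s\lceil\log_2d\rceil$ is the same in both approximation bounds.

Our count assumes that answers are stored and reused. If each value is instead requested whenever it is needed, the cost is at most $2(s+1)n_0+N+s\lceil\log_2d\rceil$, which has the same order. The outputs for both problems are then functions of the list of answers alone. Theorem 1 therefore also holds under the convention that the final step of an algorithm may not consult the random seed.
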